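\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\epsilon}{\varepsilon}

\title{Relative Performance Portfolio Games with L\'evy Common Noise: The Critical Competition Weight and the Convex Hull of Bounded Jumps}
\author{Claude}
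\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies mean field and finite-player games of relative performance with exponential utility, constant coefficients and finitely many populations. Each investor trades one asset, driven by idiosyncratic Brownian and Poisson noise and by a $d$-dimensional L\'evy common noise with bounded jumps. We determine the critical total competition weight $\lambda^*\in[0,1]$. Below it, every game with bounded nondegenerate types and nonnegative weights has a constant equilibrium, and constant Nash equilibria approach the set of mean field equilibria. At every level in $(\lambda^*,1)$, some game has no equilibrium in bounded predictable strategies. The critical weight depends only on $d$ and on the convex hull $K$ of the common jumps and the origin. If $K$ spans $\R^d$ and $d\geq3$, the Brownian value $\lambda^*=1$ holds if and only if $K$ is an ellipsoid centered at the origin; otherwise one population with three types can already fail to have a bounded equilibrium. For $d=2$, the condition is $K=-K$. For $n\geq2$ independent jump factors with symmetric ranges, $\lambda^*$ is the positive root of $\lambda+\dots+\lambda^{n-1}=1$. For one-sided jumps and $d\geq2$, it is zero.
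\end{abstract}

\section{Introduction}
The theory of mean field games (MFG), which goes back to Lasry and Lions \cite{LL} and Huang et al.\ \cite{HMC}, describes equilibria among many weakly interacting agents. One of its main financial applications is portfolio management under relative performance, where each manager subtracts a multiple of her peers' average wealth from her own.

Espinosa and Touzi \cite{ET} solved such a game with exponential utility and trading constraints, and Frei and dos Reis \cite{FR} found Brownian examples without equilibrium by means of quadratic BSDE systems. Lacker and Zariphopoulou \cite{LZ} considered specialized assets with constant coefficients and Brownian common noise. Their explicit formula yields an equilibrium whenever the competition weights stay below one, however heterogeneous the investors are. Fu and Zhou \cite{FZ} treated random coefficients under weak interaction, and Tangpi and Zhou \cite{TZ} treated graphon interactions.

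Less is known when prices jump together. The jumps in Bo et al.\ \cite{BWY} and Jiang et al.\ \cite{JLWZ} are idiosyncratic. B\"auerle and G\"oll \cite{BG} allow general semimartingales, with all investors trading in the same market. In Becherer and Hesse \cite{BH}, jumps affect the coefficients and the liabilities. Lu et al.\ \cite{LHYZ} derived semi-explicit Nash equilibria with a common Poisson process, and Bank and Sedrakjan \cite{BS} proved existence with common jumps and power utility for positions confined to compact intervals. The closest work is Li, Liang and Yu \cite{LLY}. They introduced a game between two populations, one exposed to idiosyncratic Poisson risk and the other to Poisson common noise, and solved it by contraction for sufficiently small competition weights.

We ask how much competition a given common noise can sustain. We extend the model of \cite{LLY} to any finite number of populations and to any $d$-dimensional L\'evy common noise with bounded jumps, keeping exponential utility and constant coefficients. Types are bounded and nondegenerate, and weights are nonnegative (Assumption \ref{ass}). The answer is governed by the convex hull $K$ of the common jumps and the origin.

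First, we identify a number $\lambda^*$, depending only on $K$ and $d$, such that all games of total weight below $\lambda^*$ have a constant equilibrium. At each level in $(\lambda^*,1)$, some game has no equilibrium in bounded predictable strategies (Theorems \ref{thm:exist}, \ref{thm:non} and \ref{thm:finite}). Second, we list all noises with $\lambda^*=1$, that is, all noises to which the existence result of \cite{LZ} extends (Theorem \ref{thm:ell}). If the jumps span at least three dimensions, these are exactly the noises for which $K$ is a centered ellipsoid. For every noise outside the list, existence already fails for one population with three types. Third, we compute sharp constants (Theorems \ref{thm:values} and \ref{thm:one}). For example, if the noise consists of three independent factors with jumps $\pm1$, the threshold is $3/4$ for one population and $(\sqrt5-1)/2$ for arbitrarily many. We do not claim uniqueness, we do not exclude equilibria in unbounded strategies, and we do not treat the critical level itself.

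Our approach replaces contraction by an analysis of large positions. An investor who faces a large benchmark essentially minimizes her worst relative loss at a jump. This is an instance of the familiar passage from exponential utility to worst-case hedging, which Becherer et al.\ \cite{BHT} developed for a Brownian MFG. Here it turns the best response into a metric projection for the support function of $K$. Such projections can amplify exposures as they pass from one investor to the next. When the jumps are two-sided, $1/\lambda^*$ is the largest rate of amplification. Its definition is modeled on the description of the joint spectral radius by extremal norms \cite{RS}. To show that the rate is attained by games, we use idiosyncratic Poisson jumps to cap long positions and to deter short ones. The step from linear metric projections to ellipsoids is classical \cite{Kak,Jam}. Our contribution there is to show that the existence of equilibria forces this linearity.

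Section \ref{sec:form} formulates the MFG and defines $\lambda^*$. Section \ref{sec:mfg} proves existence below $\lambda^*$ and nonexistence above it, and Section \ref{sec:ell} characterizes $\lambda^*=1$. Section \ref{sec:finite} treats finite populations and their limit. Section \ref{sec:disc} computes examples and discusses their financial meaning.

\section{Problem Formulation}\label{sec:form}
The common noise is an $\R^d$-valued L\'evy martingale $L$ on $[0,T]$, with filtration $\F^0$, Gaussian covariance $\Sigma$ and a L\'evy measure $\nu$ of bounded support. We assume that $Q=\Sigma+\int yy^\top\nu(\ud y)$ is nonsingular, which only removes redundant factors. Put
\begin{gather*}
\kappa(z)=\log\E[e^{z\cdot L_1}]=\tfrac12z\cdot\Sigma z+\int\big(e^{z\cdot y}-1-z\cdot y\big)\nu(\ud y),\\
K=\conv(\operatorname{supp}\nu\cup\{0\}),\quad V=\operatorname{span}K,\quad n=\dim V,\quad h(z)=\max_{y\in K}z\cdot y.
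\end{gather*}
Let $z_V$ be the orthogonal projection of $z$ onto $V$, so that $h(z)=h(z_V)\geq0$. We call the jumps \emph{two-sided} if $0$ lies in the relative interior of $K$, that is, if $h>0$ on $V\setminus\{0\}$. This includes $\nu=0$. Otherwise we call them \emph{one-sided}.

There are $m$ populations. The representative agent of population $i$ has a random type vector
$$\zeta^i=(\xi^i,\delta^i,\lambda^i,\mu^i,\sigma^i,\gamma^i,a^i),\qquad \lambda^i=(\lambda^i_1,\dots,\lambda^i_m)\in[0,\infty)^m,\quad a^i\in\R^d,$$
a Brownian motion $W^i$ and a compensated Poisson process $\tilde N^i$, whose intensity is normalized to one. All these objects and $L$ are independent. Her wealth is
$$X^i_t=\xi^i+\int_0^t\pi^i_s\,\ud S^i_s,\qquad \ud S^i_t=\mu^i\ud t+\sigma^i\ud W^i_t+\gamma^i\ud\tilde N^i_t+a^i\cdot\ud L_t.$$
A population is \emph{homogeneous} if its type is deterministic. The \emph{total weight} of the game is $\bar\lambda=\max_i\operatorname{ess\,sup}\sum_j\lambda^i_j$. Every game in this paper satisfies the next assumption, with $\cZ$ and $c_0$ depending on the game.

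\begin{assumption}\label{ass}
The types take values in a compact set $\cZ$ on which, for some $c_0>0$, we have $\delta\geq c_0$, $\sigma^2+a\cdot\Sigma a\geq c_0$, and either $a_V=0$ or $|a_V|\geq c_0|a|$.
\end{assumption}

The last condition is automatic if $n\in\{0,d\}$ or if there are finitely many types. The dynamics of \cite{LLY} correspond to $m=d=2$, with $L$ made of a Brownian motion and a compensated Poisson process, $a^1_V=0$ and $\gamma^2=0$.

A strategy $\pi^i$ is \emph{admissible} if it is predictable for the filtration generated by $(\zeta^i,W^i,\tilde N^i,L)$ and $\E\int_0^T|\pi^i_t|^2\ud t<\infty$.

\begin{problem}\label{prob}
Given a benchmark $H^i$, maximize $\E\big[-\frac1{\delta^i}e^{-\delta^i(X^i_T-H^i)}\big]$ over admissible $\pi^i$.
\end{problem}

\begin{definition}
An admissible profile $(\pi^1,\dots,\pi^m)$ is a mean field equilibrium (MFE) if each $\pi^i$ solves Problem \ref{prob} for the benchmark $H^i=\sum_j\lambda^i_j\E[X^j_T|\F^0_T]$ generated by the profile. It is \emph{bounded} if the $\pi^i$ are bounded processes, and \emph{constant} if each $\pi^i$ is a bounded function of $\zeta^i$ alone.
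\end{definition}

\subsection{Reduction to a fixed point equation}
For a type $\zeta$ and a benchmark exposure $x\in\R^d$, define
\begin{equation}\label{eq:F}
F(\pi;\zeta,x)=-\delta\mu\pi+\tfrac12\delta^2\sigma^2\pi^2+\big(e^{-\delta\gamma\pi}-1+\delta\gamma\pi\big)+\kappa\big(\delta(x-\pi a)\big),
\end{equation}
and let $g=\partial_\pi F$. Since $\partial_\pi g\geq c_0^3$, the function $F$ has a unique minimizer $\pi^*(\zeta,x)$, which is continuous in $(\zeta,x)$. Consider the system
\begin{equation}\label{eq:fix}
x^i=R^i(x^1,\dots,x^m):=\E\Big[\pi^*\Big(\zeta^i,\sum_j\lambda^i_jx^j\Big)a^i\Big],\qquad i=1,\dots,m.
\end{equation}

\begin{proposition}\label{prop:red}
The constant MFE are exactly the profiles $\pi^i=\pi^*(\zeta^i,\sum_j\lambda^i_jx^j)$ with $(x^1,\dots,x^m)$ solving \eqref{eq:fix}. If a bounded MFE exists, then \eqref{eq:fix} has a solution.
\end{proposition}

\begin{proof}
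Fix a bounded profile and let $x^j_t=\E[\pi^j_ta^j|\F^0_T]$, in the $\F^0$-predictable version obtained by integrating out $(\zeta^j,W^j,\tilde N^j)$. Fix a population and drop its index. By the stochastic Fubini theorem, $X_T-H=Z_T$, where
\begin{equation}\label{eq:Z}
\ud Z_t=\pi_t\,\ud S_t-x_t\cdot\ud L_t-\eta_t\,\ud t,\qquad x_t=\sum_j\lambda_jx^j_t,
\end{equation}
and $Z_0$, $x$, $\eta$ are bounded. Put $U=e^{-\delta Z}$. Both $\sup_tU_t$ and $\sup_tU_t^{-1}$ have moments of all orders.

For admissible $\vartheta$, let $I^\vartheta=\int\vartheta\,\ud S$. Then $\pi$ is optimal if and only if
\begin{equation}\label{eq:foc}
\E[U_TI^\vartheta_T]=0\quad\text{for all admissible }\vartheta.
\end{equation}
Sufficiency follows from concavity. Necessity follows by differentiation for bounded $\vartheta$, and then by $L^2$-approximation.

By It\^o's formula, $U$ has drift $b_tU_t$ with $b$ bounded. The drift of $UI^\vartheta$ is
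\begin{align*}
&U_t\Big(b_tI^\vartheta_t+\vartheta_t\big[\mu-\delta\sigma^2\pi_t+\gamma(e^{-\delta\gamma\pi_t}-1)+a\cdot\nabla\kappa(\delta(x_t-\pi_ta))\big]\Big)\\
&\qquad=U_t\big(b_tI^\vartheta_t-\vartheta_tg_t/\delta\big),\qquad g_t:=g(\pi_t;\zeta,x_t).
\end{align*}
The local martingale parts are martingales by the moment bounds.

If the profile is constant, $b$ and $g$ depend on the type only, and
$$\E[U_TI^\vartheta_T]=-\E\int_0^Te^{b(T-t)}U_t\vartheta_t\,\frac g\delta\,\ud t.$$
Thus \eqref{eq:foc} holds if and only if $g=0$ a.s. This proves the first assertion.

Now let the profile be a bounded MFE. For $t\geq T-\epsilon$, put $\bar U_t=U_t/U_{T-\epsilon}$ and $I_t=\int_{T-\epsilon}^t\sgn(g_s)\,\ud S_s$. Taking $\vartheta=\sgn(g)\mathbf 1_{(T-\epsilon,T]}/U_{T-\epsilon}$ in \eqref{eq:foc} gives
$$\E\int_{T-\epsilon}^T\bar U_t\frac{|g_t|}{\delta}\,\ud t=\E\int_{T-\epsilon}^T\bar U_tb_tI_t\,\ud t.$$
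We have $\|\bar U_t-1\|_{L^2}+\|I_t\|_{L^2}=O(\epsilon^{1/2})$, and $g_t$ is bounded. Hence $\E\int_{T-\epsilon}^T|g_t|\,\ud t=O(\epsilon^{3/2})$. Also $|\pi_t-\pi^*(\zeta,x_t)|\leq|g_t|/c_0^3$. Multiplying by $a$ and conditioning on $\F^0_T$, we obtain
$$\frac1\epsilon\,\E\int_{T-\epsilon}^T\sum_i\big|x^i_t-R^i(x^1_t,\dots,x^m_t)\big|\,\ud t=O(\epsilon^{1/2}).$$
So the continuous function $\sum_i|x^i-R^i|$ has infimum zero on a closed ball, and it vanishes somewhere.
\end{proof}

\subsection{The critical weight}
The function $h$ describes $\kappa$ at large exposures.

\begin{lemma}\label{lem:growth}
If $t_k\to\infty$ and $z_k/t_k\to z$, then $t_k^{-1}\log(1+\kappa(z_k))\to h(z)$.
\end{lemma}

\begin{proof}
From $0\leq e^u-1-u\leq u^2e^{u^+}$ we get $0\leq\kappa(z_k)\leq C|z_k|^2e^{h(z_k)}$. This gives the upper bound and settles the case $h(z)=0$. If $h(z)>0$, choose $y\in\operatorname{supp}\nu$ with $z\cdot y=h(z)$. Restricting the integral in $\kappa$ to an arbitrarily small ball around $y$ gives the lower bound.
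\end{proof}

An investor with exposure $p$ who faces a benchmark with exposure $x$ falls behind by at most $h(x-p)$ at a common jump. For $x\in V$, define
\begin{align*}
\cP(x)&=\{p\in V:\ h(x-p)\leq h(x-sp)\text{ for all }s\in[0,1]\},\\
\cP^\circ(x)&=\{p\in V:\ h(x-sp)<h(x-p)\text{ for some }s>1\}.
\end{align*}
Thus $p\in\cP(x)$ if scaling the position down does not reduce the worst loss, and $p\in\cP^\circ(x)$ if scaling it up does. Both sets are positively homogeneous in $x$. By convexity, $s\mapsto h(x-sp)$ is nonincreasing on $(-\infty,1]$ for $p\in\cP(x)$, and strictly decreasing there for $p\in\cP^\circ(x)$.

\begin{definition}\label{def:crit}
For two-sided jumps, let $\Lambda(K)$ be the supremum of all $\lambda\in[0,1]$ for which some compact convex neighborhood $D$ of $0$ in $V$ satisfies $\lambda\cP(x)\subset D$ for every $x\in D$. The \emph{critical weight} is
$$\lambda^*=\begin{cases}\Lambda(K)&\text{if the jumps are two-sided,}\\ 1&\text{if they are one-sided and }d=1,\\ 0&\text{if they are one-sided and }d\geq2.\end{cases}$$
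\end{definition}

For two-sided jumps, $\cP(0)=\{0\}$. If moreover $n\leq1$, then $\cP(x)$ is the segment $[0,x]$ and $\Lambda(K)=1$. In particular, $\lambda^*=1$ whenever $d=1$.

\begin{lemma}\label{lem:geo}
Let the jumps be two-sided and $n\geq2$.
\begin{enumerate}[label=(\alph*)]
\item There is $\epsilon_0>0$ such that $u'/2\in\cP^\circ(u)$ for all unit vectors $u,u'\in V$ with $|u-u'|<\epsilon_0$.
\item For $x\neq0$, the set $\cP(x)$ is contained in the closure of $\cP^\circ(x)$.
\item Every $p\in\cP(x)$ has the form $p=\beta\,(x-(y\cdot x)u)$, with $\beta\in[0,1]$, $y\in K$, $u\in V$ and $h(u)=y\cdot u=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The relation $p\in\cP^\circ(x)$ is open in $(x,p)$. It holds on the compact set of pairs $(u,u/2)$ with $|u|=1$, as one sees by taking $s=2$.

(b) Let $p\in\cP(x)$. For $0\leq s<1$ we have $h(x-sp)>0$, since otherwise $x=sp$ and $x=p$, which forces $x=0$. Fix $0<s_1<s_2<1$ and put $p_\epsilon=p+\epsilon x$. For small $\epsilon>0$, the identity
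$$h(x-sp_\epsilon)=(1-s\epsilon)\,h\Big(x-\frac{s}{1-s\epsilon}\,p\Big)$$
gives $h(x-s_2p_\epsilon)<h(x-s_1p_\epsilon)$. Hence $s_1p_\epsilon\in\cP^\circ(x)$. Let $\epsilon\to0$ and then $s_1\to1$.

(c) We may assume $p\neq0$. The coercive function $s\mapsto h(x-sp)$ has a minimizer $s^*\geq1$. Put $\beta=1/s^*$ and $z=x-s^*p$. If $z\neq0$, optimality provides a subgradient $y\in K$ with $y\cdot z=h(z)$ and $y\cdot p=0$, and we take $u=z/h(z)$. If $z=0$, take $y$ on the relative boundary of $K$ with $y\cdot x=0$, and let $u$ be an outer normal to $K$ at $y$ with $h(u)=1$.
\end{proof}

\section{Solution of the MFG}\label{sec:mfg}
\subsection{Existence below the critical weight}
By a \emph{gauge} we mean a finite, convex, positively homogeneous function that is positive away from the origin.

\begin{lemma}\label{lem:bound}
Let $\bar\lambda<\lambda^*$. There are a gauge $G$ on $\R^d$ and constants $r\geq1$ and $C$, with $r\bar\lambda<1$, such that
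$$G\big(\pi^*(\zeta,x)a\big)\leq rG(x)+C\qquad\text{for all }\zeta\in\cZ,\ x\in\R^d.$$
\end{lemma}

\begin{proof}
Replacing $\mu$ by $0$ moves the minimizer of $F$ by at most $\delta|\mu|/c_0^3$. So we may assume $\mu=0$. Write $p=\pi^*(\zeta,x)a$. The idiosyncratic terms in \eqref{eq:F} are convex and minimal at $\pi=0$. Comparing $\pi^*$ with $s\pi^*$ therefore gives
\begin{equation}\label{eq:scale}
\kappa(\delta(x-p))\leq\kappa(\delta(x-sp)),\qquad s\in[0,1].
\end{equation}
If $d=1$, then $p$ lies between $0$ and $x$, because $\kappa$ is strictly convex with minimum at $0$. We take $G=|\cdot|$ and $r=1$.

If $d\geq2$, the jumps are two-sided. Choose $\lambda_1\in(\bar\lambda,1]$ for which Definition \ref{def:crit} provides a set $D$, and fix $r>1/\lambda_1$ with $r\bar\lambda<1$. The Minkowski functional $G_0$ of $D$ satisfies $G_0(q)\leq G_0(z)/\lambda_1$ for $z\in V$ and $q\in\cP(z)$.

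Since $Q$ is nonsingular, $\|z\|=(z\cdot\Sigma z)^{1/2}$ is a Euclidean norm on $V^\perp$. For $z\in\R^d$, let $\hat z\in V^\perp$ be the vector for which $z-\hat z$ is $\Sigma$-orthogonal to $V^\perp$. The map $z\mapsto(z_V,\hat z)$ is a linear isomorphism, and $\kappa(z)=\kappa(z-\hat z)+\frac12\|\hat z\|^2$. Choose $C_1>0$ such that $\|\hat z\|\leq C_1G_0(z_V)$ whenever $|z_V|\geq c_0|z|$, and set
$$G(z)=\max\{G_0(z_V),\ \|\hat z\|/C_1\}.$$

If $a_V=0$, then $p=\hat p$ and \eqref{eq:scale} reads $\|\hat x-p\|\leq\|\hat x-sp\|$. Differentiating the square at $s=1$ gives $\|p\|\leq\|\hat x\|$. Hence $G(p)\leq G(x)$.

For the remaining types, $G(p)=G_0(p_V)$. Suppose that the claim fails for them. Then there are types $\zeta_k$ and exposures $x_k$ with $t_k:=G(p_k)>rG(x_k)+k$. Along a subsequence, $\delta_k$ converges, $p_k/t_k\to p$ and $x_k/t_k\to x$, where $G_0(p_V)=1$ and $G_0(x_V)\leq1/r$. Lemma \ref{lem:growth} and \eqref{eq:scale} give $p_V\in\cP(x_V)$. Hence $1\leq1/(r\lambda_1)$, a contradiction.
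\end{proof}

\begin{theorem}\label{thm:exist}
Every MFG with total weight $\bar\lambda<\lambda^*$ has a constant MFE, and the solution set of \eqref{eq:fix} is compact.
\end{theorem}

\begin{proof}
Lemma \ref{lem:bound} and Jensen's inequality give
$$G(R^i(x^1,\dots,x^m))\leq r\bar\lambda\max_jG(x^j)+C.$$
So the compact convex set $\{\max_jG(x^j)\leq C/(1-r\bar\lambda)\}$ is mapped into itself by the continuous map $R$, and it contains all fixed points. Apply Brouwer's theorem and Proposition \ref{prop:red}.
\end{proof}

\subsection{A criterion for nonexistence}
For homogeneous populations with types $\zeta^i$, loadings $a^i$ and weights $\lambda_{ij}=\lambda^i_j$, the system \eqref{eq:fix} is equivalent to
\begin{equation}\label{eq:hom}
\pi^i=\pi^*\Big(\zeta^i,\sum_j\lambda_{ij}\pi^ja^j\Big)\quad\text{for all }i.
\end{equation}
One population with $m$ equally likely types and a common weight $\lambda$ leads to the same system, with $\lambda_{ij}=\lambda/m$.

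We use two kinds of sequences of types $(\zeta_k)$. In both, $\delta_k\to1$, $\sigma_k\to1$ and $a_k\to a$.
\begin{itemize}
\item A \emph{relay} with data $(a,\Gamma)$, where $\Gamma>0$, has $\mu_k\to0$ and $\gamma_k\to-\Gamma$. Its downward idiosyncratic jump caps long positions.
\item A \emph{driver} with loading $a$ has $\gamma_k\to\infty$ and $\mu_k-\gamma_k\to\infty$, for instance $\gamma_k=k$ and $\mu_k=2k$. Its upward idiosyncratic jump deters short positions.
\end{itemize}

\begin{lemma}\label{lem:limit}
Let $t_k\to\infty$, $x_k/t_k\to x$, $\pi_k=\pi^*(\zeta_k,x_k)$ and $\pi_k/t_k\to q\in\R$.
\begin{enumerate}[label=(\roman*)]
\item For a relay, $q$ minimizes $s\mapsto\max\{h(x-sa),\Gamma s\}$ on $\R$.
\item For a driver, $q\geq0$ and $s\mapsto h(x-sa)$ is nondecreasing on $[q,\infty)$.
\item For a driver, if $K$ is a segment $[0,y_0]$ and $a\cdot y_0>0$, then $(1+a\cdot Qa)\,q\geq a\cdot Qx$.
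\end{enumerate}
\end{lemma}

\begin{proof}
Write $F_k=F(\cdot\,;\zeta_k,x_k)$.

(i) Let $s_k\to s$. Up to an error $O(t_k^2)$, the value $F_k(t_ks_k)$ equals
$$1+\kappa(\delta_k(x_k-t_ks_ka_k))+e^{-\delta_k\gamma_kt_ks_k}.$$
By Lemma \ref{lem:growth}, the logarithm of this expression divided by $t_k$ tends to the nonnegative number $\max\{h(x-sa),\Gamma s\}$. Now use $F_k(\pi_k)\leq F_k(t_ks)$.

(ii) We have $F_k(\pi)=\varphi_k(\pi)+\frac12\delta_k^2\sigma_k^2\pi^2+\kappa(\delta_k(x_k-\pi a_k))$, where
$$\varphi_k(\pi)=e^{-\delta_k\gamma_k\pi}-1-\delta_k(\mu_k-\gamma_k)\pi,\qquad\sup_\pi\varphi_k'(\pi)\to-\infty.$$
For $s>q$ and large $k$, the inequality $F_k(\pi_k)\leq F_k(t_ks)$ thus gives
$$\kappa(\delta_k(x_k-\pi_ka_k))\leq\kappa(\delta_k(x_k-t_ksa_k))+O(t_k^2).$$
Hence $h(x-qa)\leq h(x-sa)$, and convexity gives the monotonicity. If $q<0$, then $F_k(\pi_k)\leq F_k(0)$ gives $e^{\delta_k\gamma_k|\pi_k|}\leq1+\kappa(\delta_kx_k)\leq e^{Ct_k}$. This is impossible because $\gamma_k\to\infty$.

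(iii) For large $k$ we have $a_k\cdot y\geq0$ on $K$. Since $e^u-1\geq u$, it follows that $a_k\cdot\nabla\kappa(z)\geq a_k\cdot Qz$ for all $z$. Therefore
$$0=F_k'(\pi_k)\leq\delta_k^2\big(\sigma_k^2\pi_k-a_k\cdot Q(x_k-\pi_ka_k)\big).$$
Divide by $t_k$ and pass to the limit.
\end{proof}

A \emph{network} consists of finitely many relays and drivers with loadings $a^i$, at least one of them a driver, together with weights $\lambda_{ij}\geq0$. A \emph{limit profile} of the network is a vector $(q_i)$ such that each $q_i$ satisfies the applicable conclusions of Lemma \ref{lem:limit} with $a=a^i$ and $x=\sum_j\lambda_{ij}q_ja^j$. Positive multiples of limit profiles are limit profiles.

\begin{lemma}\label{lem:crit}
If $0$ is the only limit profile of a network, there are types for which \eqref{eq:hom}, with the weights of the network, has no solution. They can be chosen so that this remains true under all sufficiently small changes of the types and the weights.
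\end{lemma}

\begin{proof}
Fix sequences of types as in the network. Suppose that, for every $k$, some change of size at most $1/k$ in the $k$-th system has a solution $(\pi^i_k)_i$. The changed types are again relays and drivers with the same data. Put $t_k=\max_i|\pi^i_k|$. If $t_k$ were bounded along a subsequence, the first-order condition of a driver would contradict $\sup\varphi_k'\to-\infty$. So $t_k\to\infty$. By Lemma \ref{lem:limit}, any limit point of $(\pi^i_k/t_k)_i$ is a nonzero limit profile, a contradiction.
\end{proof}

\subsection{Nonexistence above the critical weight}
\begin{theorem}\label{thm:non}
Let $\lambda^*<\lambda<1$. There is an MFG with finitely many homogeneous populations, self-weights $\lambda_{ii}=0$ and total weight at most $\lambda$ that has no bounded MFE. Nonexistence persists under small changes of its types and weights. If the jumps are one-sided, two populations suffice, and there is also a game without bounded MFE that has one population, two types and common weight $\lambda$.
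\end{theorem}

\begin{proof}
By Proposition \ref{prop:red} and Lemma \ref{lem:crit}, it suffices to construct networks whose only limit profile is $0$.

\medskip\noindent\emph{Case 1: two-sided jumps.} Here $n\geq2$, since $\Lambda(K)<1$. Fix $a^0\in V\setminus\{0\}$. Call a finite sequence $a^0,a^1,\dots,a^l$ a \emph{chain} if
\begin{equation}\label{eq:chain}
a^i\in\cP^\circ(\lambda z^i)\quad\text{for some }z^i\in\conv\{0,a^0,\dots,a^{i-1}\},\qquad i=1,\dots,l.
\end{equation}
Let $A$ be the union of the sets $\conv\{0,a^0,\dots,a^l\}$ over all chains. Chains can be concatenated, so $A$ is convex. They can be extended, so $\cP^\circ(\lambda z)\subset A$ for all $z\in A$.

We claim that $A=V$. By Lemma \ref{lem:geo}(a), for $t>0$ and unit vectors $u,u'$,
\begin{equation}\label{eq:turn}
tu\in A\ \text{ and }\ |u-u'|<\epsilon_0\quad\Longrightarrow\quad\tfrac12\lambda tu'\in A.
\end{equation}
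The unit sphere of $V$ is connected, so $A$ contains a positive multiple of every vector. Hence $0$ is an interior point of $A$.

Suppose that $A$ is bounded, and let $D$ be its closure. Lemma \ref{lem:geo}(b) gives $\lambda\cP(z)\subset D$ for $z\in A$. By homogeneity the same holds for $z\in D$, because $\beta z\in A$ for $0<\beta<1$. This contradicts $\lambda>\Lambda(K)$. So $A$ is an unbounded convex neighborhood of $0$, and it contains a ray from $0$. By \eqref{eq:turn} and connectedness it contains every ray, which proves the claim.

Take a chain with $(1+2/\lambda)a^0\in\conv\{0,a^0,\dots,a^l\}$. Removing the term in $a^0$ from this convex combination and scaling down, we find that
$$z^0:=2a^0/\lambda\in\conv\{0,a^1,\dots,a^l\}.$$
For $i=0,\dots,l$ we can therefore write $\lambda z^i=\sum_j\lambda_{ij}a^j$. Here $\lambda_{ij}\geq0$, $\sum_j\lambda_{ij}\leq\lambda$, $\lambda_{00}=0$, and $\lambda_{ij}=0$ for $j\geq i\geq1$. Let population $0$ be a driver with loading $a^0$. Let population $i\geq1$ be a relay with data $(a^i,\Gamma_i)$, where $\Gamma_i=h(\lambda z^i-a^i)$. By \eqref{eq:chain}, $\Gamma_i>0$ and $a^i\neq0$.

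Let $q$ be a limit profile. Then $q_0\geq0$. We show by induction that $q_i=q_0$ for all $i$. If $q_j=q_0$ for $j<i$, then $q_i$ minimizes
$$s\mapsto\max\{h(q_0\lambda z^i-sa^i),\ \Gamma_is\}.$$
Both terms equal $\Gamma_iq_0$ at $s=q_0$. The second is strictly larger for $s>q_0$. The first is strictly larger for $s<q_0$: this follows from \eqref{eq:chain} if $q_0>0$, and from $h(a^i)>0$ if $q_0=0$. So $q_i=q_0$.

The driver therefore faces $x=2q_0a^0$. Lemma \ref{lem:limit}(ii) gives $h(q_0a^0)\leq h(x-2q_0a^0)=0$. Hence $q=0$.

\medskip In the two remaining cases we use two drivers, labeled $0$ and $1$, with
$$\lambda_{01}=\lambda_{10}=\theta:=\lambda/2,\qquad\lambda_{00}=\lambda_{11}=\theta'\in\{0,\theta\}.$$
The choice $\theta'=0$ gives two populations. The choice $\theta'=\theta$ gives one population with two types. Fix $M>3/\theta^2$.

\medskip\noindent\emph{Case 2: one-sided jumps with $n=1<d$.} Here $K=[0,y_0]$. Choose $Q$-orthonormal vectors $u_1,u_2$ with $u_1\cdot y_0>0$ and $u_2\in V^\perp$. Then $h(\alpha u_1+\beta u_2)=\alpha^+h(u_1)$. Take $a^0=u_1+Mu_2$ and $a^1=u_1+u_2$. For a limit profile, Lemma \ref{lem:limit}(ii) gives $q_0,q_1\geq0$ and
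\begin{equation}\label{eq:two}
q_0\geq\theta'q_0+\theta q_1,\qquad q_1\geq\theta q_0+\theta'q_1.
\end{equation}
Lemma \ref{lem:limit}(iii) gives $3q_1\geq\theta(1+M)q_0$. Together with $q_0\geq\theta q_1$, this forces $q=0$.

\medskip\noindent\emph{Case 3: one-sided jumps with $n\geq2$.} The closed convex cone $\{z\in V:h(z)=0\}$ is nonzero, and it contains no line because $K$ spans $V$. As $n\geq2$, it has a boundary point $w\neq0$ in $V$. Let $y\in V\setminus\{0\}$ be an outer normal to the cone at $w$. Then
$$h(w)=0<h(-w),\qquad y\cdot w=0,\qquad h(z)>0\ \text{ whenever }y\cdot z>0.$$
Put $a^1=-w+\epsilon y$, with $\epsilon>0$ so small that $h(-\epsilon y)<\frac12h(-w-\epsilon y)$. Then $a^1/2\in\cP^\circ(-w)$. Put $a^0=a^1-Mw$, and let $q$ be a limit profile, so that $q_0,q_1\geq0$.

Driver $0$ faces $x=\tau a^0+\theta Mq_1w$, where $\tau=\theta'q_0+\theta q_1$. The function $h(x-sa^0)$ vanishes at $s=\tau$. It is positive for $s<\tau$, since $y\cdot a^0>0$. Hence $q_0\geq\tau\geq\theta q_1$. If $q\neq0$, it follows that $q_0>0$.

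Driver $1$ faces $x=-\theta Mq_0w+\tau'a^1$, where $\tau'=\theta q_0+\theta'q_1\geq0$. If $q_0>0$, the function $h(x-sa^1)$ is strictly decreasing for $s\leq\tau'+\theta Mq_0/2$. Then $q_1\geq\theta Mq_0/2$, and so $q_0\geq\theta^2Mq_0/2>q_0$. This contradiction shows that $q=0$.
\end{proof}

\begin{remark}\label{rem:LLY}
Case 2 needs no idiosyncratic jumps. If drivers have $\gamma_k=0$ and $\mu_k\to\infty$, the proof of Lemma \ref{lem:limit} and the unperturbed version of Lemma \ref{lem:crit} remain valid, except for the conclusion $q\geq0$. That conclusion now follows from \eqref{eq:two}, since $\theta+\theta'<1$. The one-population example thus lies within population 2 of \cite{LLY}. Consequently, the smallness constant in the existence theorem of \cite{LLY} cannot be bounded away from zero over all type distributions.
\end{remark}

\section{Common Noises That Sustain All Weights below One}\label{sec:ell}
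We use two classical results.
\begin{itemize}
\item \emph{Ewald--Larman--Rogers} \cite{ELR}. The directions of the segments contained in the boundary of a convex body in $\R^n$, $n\geq2$, form a null subset of the unit sphere.
\item \emph{Blaschke--Kakutani} \cite{Kak}. A three-dimensional real normed space is Euclidean if each of its two-dimensional subspaces is the range of a linear projection of norm one.
\end{itemize}

\begin{theorem}\label{thm:ell}
The following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\lambda^*=1$.
\item Every one-population MFG with at most three types and a common weight $\lambda\in[0,1)$ has a bounded MFE.
\item Either $d=1$, or the jumps are two-sided and one of the following holds: $n\leq1$; $n=2$ and $K=-K$; $n\geq3$ and $K$ is an ellipsoid centered at the origin.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:exist} gives (a)$\Rightarrow$(b).

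\medskip\noindent(c)$\Rightarrow$(a). Only $n\geq2$ needs proof. It suffices to find a norm $G_0$ on $V$ with $G_0(p)\leq G_0(x)$ for $p\in\cP(x)$. If $K$ is a centered ellipsoid, then $h$ is a Euclidean norm. Differentiating $h(x-sp)^2$ at $s=1$ shows that $G_0=h$ works.

If $n=2$ and $K=-K$, we use the antinorm $G_0(z)=\max\{|\det(z,v)|:h(v)\leq1\}$; see \cite{MS}. By Lemma \ref{lem:geo}(c) we may assume $p=x-(y\cdot x)u$. Since $y\cdot p=0$, the functional $\det(p,\cdot)$ is a multiple of $v\mapsto y\cdot v$. Its modulus on $\{h\leq1\}$ is therefore largest at $u$. Hence
$$G_0(p)=|\det(p,u)|=|\det(x,u)|\leq G_0(x).$$

\noindent(b)$\Rightarrow$(c). By the last assertion of Theorem \ref{thm:non}, we may assume that the jumps are two-sided and that $n\geq2$. We work in $V$. Call $a\neq0$ \emph{regular} if the boundary of $\{h\leq1\}$ contains no segment parallel to $a$. Regular vectors are dense by \cite{ELR}. For regular $a$, the function $s\mapsto h(x-sa)$ has a unique minimizer $f_a(x)$. The map $f_a$ is positively homogeneous, $f_a(a)=1$, and $f_{-a}=-f_a$.

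\emph{Step 1: $f_a$ is linear.} It suffices to show that $\beta:=\frac13\sum_if_a(v_i)$ vanishes whenever $v_1+v_2+v_3=0$. Suppose not. Replacing $a$ by $-a$ if necessary, we have $\beta>0$. For small $\epsilon>0$, consider three drivers with
$$a^i=a-\epsilon v_i,\qquad\lambda_{ij}=\lambda/3,\qquad\lambda=1-\epsilon\beta/2.$$
By (b), Proposition \ref{prop:red} and Lemma \ref{lem:crit}, this network has a nonzero limit profile $q$. Its entries are nonnegative, and we normalize them to have mean one. Each driver faces $x=\lambda(a-\epsilon w)$, where $w=\frac13\sum_jq_jv_j$ stays bounded as $\epsilon\to0$. We have
$$x-\lambda(1+\epsilon s)a^i=\lambda\epsilon\,(v_i-w-sa^i).$$
Let $s_i$ be the smallest minimizer of $s\mapsto h(v_i-w-sa^i)$. Lemma \ref{lem:limit}(ii) then gives
\begin{equation}\label{eq:three}
q_i\geq\lambda(1+\epsilon s_i).
\end{equation}
The $s_i$ stay bounded, so $q_i\geq1-O(\epsilon)$. Since the $q_i$ have mean one, $q_i\to1$ and hence $w\to0$. Uniqueness of the limiting minimizer now gives $s_i\to f_a(v_i)$. Averaging \eqref{eq:three}, we obtain
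$$1\geq(1-\epsilon\beta/2)(1+\epsilon\beta+o(\epsilon)),$$
which is false for small $\epsilon$.

The inequality $h(x-f_a(x)a)\leq h(x)$ bounds $|a|\,|f_a(x)|$ by a fixed multiple of $|x|$. Passing to limits of regular vectors, we find for every $a\neq0$ a linear functional $f$ with
\begin{equation}\label{eq:proj}
f(a)=1,\qquad h(x-f(x)a)\leq h(x)\quad\text{for all }x.
\end{equation}
Every subspace $E\subset V$ inherits this property.

\emph{Step 2: $K=-K$.} This is a form of a classical criterion for symmetry; compare \cite{Ham}. Let $\dim E=2$ and $B=\{z\in E:h(z)\leq1\}$. Given $a\in E\setminus\{0\}$, let $u$ span $E\cap\ker f$. By \eqref{eq:proj}, $h(\pm u)\leq h(\pm u+sa)$ for all $s$. So the two support lines of $B$ parallel to $a$ touch $B$ on the line $\R u$. In other words, for each outer normal, $B$ and $-B$ have contact points on the same ray from $0$.

Let $\psi_+$ and $\psi_-$ be the support functions of $B$ and $-B$, as functions of the angle of the normal. They are positive and Lipschitz. Where $\psi_\pm$ is differentiable, the contact point is unique and has normal and tangential coordinates $(\psi_\pm,\psi_\pm')$. Hence $\psi_+'/\psi_+=\psi_-'/\psi_-$ almost everywhere, and $-B$ is a dilate of $B$. Comparing areas gives $B=-B$. Thus $h$ is even, and $K=-K$.

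\emph{Step 3: $n\geq3$.} Now $h$ is a norm. Let $\dim E=3$ and $a\in E\setminus\{0\}$. The adjoint of $x\mapsto x-f(x)a$ is a norm-one projection of $E^*$ onto the annihilator of $a$. Every two-dimensional subspace of $E^*$ is such an annihilator. So $E^*$ is Euclidean, and so is $E$. Thus $h$ satisfies the parallelogram law on $V$, and its dual ball $K$ is a centered ellipsoid.
\end{proof}

\section{Finite Population Game and Its Relation to the MFG}\label{sec:finite}
Consider finitely many players with deterministic types $\zeta^k$ and independent idiosyncratic noises. Their market and preference parameters come from a set $\cZ$ as in Assumption \ref{ass}. Player $k$ has the benchmark $H^k=\sum_l\lambda_{kl}X^l_T$ with $\lambda_{kl}\geq0$, and the total weight is $\max_k\sum_l\lambda_{kl}$. Strategies are square integrable and predictable for the filtration of all the noises. A \emph{Nash equilibrium} is a profile in which each strategy maximizes the player's expected utility when the strategy processes of the others are held fixed.

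The \emph{$N_1+\dots+N_m$-player game} associated with an MFG has $N_j$ players whose types are sampled independently from the law of $\zeta^j$. Its weights are $\lambda_{kl}=\lambda^k_j/N_j$ for $l$ in population $j$.

\begin{theorem}\label{thm:finite}
\begin{enumerate}[label=(\roman*)]
\item Let $\bar\lambda<\lambda^*$. Every finite-player game with total weight at most $\bar\lambda$ has a constant Nash equilibrium. All constant Nash equilibria are bounded by a constant depending only on $L$, $\cZ$ and $\bar\lambda$.
\item For the MFG of Theorem \ref{thm:non} with zero self-weights, the $N_1+\dots+N_m$-player game has no bounded Nash equilibrium, whatever the sizes $N_j\geq1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a bounded profile. The relative wealth of player $k$ satisfies \eqref{eq:Z} with $\pi$ replaced by $(1-\lambda_{kk})\pi^k$, with $x=\sum_{l\neq k}\lambda_{kl}\pi^la^l$, and with additional integrals of bounded processes against the idiosyncratic noises of the others. These integrals have zero covariation with $S^k$, so in the drift computations they change only the bounded process $b$. As $\lambda_{kk}<1$, the optimality condition is still \eqref{eq:foc}. The proof of Proposition \ref{prop:red}, without the final conditioning, therefore shows two things. The constant Nash equilibria are the solutions of
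\begin{equation}\label{eq:nash}
(1-\lambda_{kk})\pi^k=\pi^*\Big(\zeta^k,\sum_{l\neq k}\lambda_{kl}\pi^la^l\Big)\quad\text{for all }k,
\end{equation}
and a bounded Nash equilibrium exists only if \eqref{eq:nash} is solvable.

(i) Regard \eqref{eq:nash} as a fixed point equation for the exposures $p^k=\pi^ka^k$. Suppose that $G(p^l)\leq M$ for all $l$. By Lemma \ref{lem:bound} and $r\geq1$, the value of $G$ at the new exposure of player $k$ is at most
$$\frac{r(\bar\lambda-\lambda_{kk})M+C}{1-\lambda_{kk}}\leq M-\frac{(1-r\bar\lambda)M-C}{1-\lambda_{kk}}.$$
With $M=C/(1-r\bar\lambda)$, Brouwer's theorem gives a solution. With $M=\max_lG(p^l)$, the same inequality shows that every solution has $M\leq C/(1-r\bar\lambda)$. Then \eqref{eq:nash} and the continuity of $\pi^*$ bound the positions.

(ii) No player gives weight to her own population. So all players of one population have the same right-hand side in \eqref{eq:nash} and hold the same position. The system reduces to \eqref{eq:hom}, which has no solution.
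\end{proof}

The uniform bound gives a limit theorem that does not require uniqueness.

\begin{theorem}\label{thm:conv}
Consider an MFG with total weight below $\lambda^*$. Almost surely, for any choice of constant Nash equilibria $(\pi^k_{\mathbf N})_k$ of the games with sizes $\mathbf N=(N_1,\dots,N_m)$, there are solutions $x_{\mathbf N}$ of \eqref{eq:fix} such that
$$\max_k\Big|\pi^k_{\mathbf N}-\pi^*\Big(\zeta^k,\sum_j\lambda^k_jx^j_{\mathbf N}\Big)\Big|\to0\qquad\text{as }\min_jN_j\to\infty.$$
\end{theorem}

\begin{proof}
Let $\bar x^j_{\mathbf N}$ be the average of $\pi^k_{\mathbf N}a^k$ over population $j$. The positions are uniformly bounded by Theorem \ref{thm:finite}, and $\lambda_{kk}\leq1/\min_jN_j$. By \eqref{eq:nash} and the uniform continuity of $\pi^*$ on compact sets, the asserted limit holds with $\bar x_{\mathbf N}$ in place of $x_{\mathbf N}$. Almost surely, the empirical laws of the types converge weakly, so the empirical versions of $R$ converge to $R$ uniformly on compact sets. Hence $\bar x_{\mathbf N}-R(\bar x_{\mathbf N})\to0$. By compactness, the distance from $\bar x_{\mathbf N}$ to the solution set of \eqref{eq:fix} tends to zero. Take $x_{\mathbf N}$ to be a nearest solution.
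\end{proof}

\section{Discussions on the Critical Weight and the Impact of Common Jumps}\label{sec:disc}
\subsection{Explicit values}
If the common jumps come from $n$ independent factors with symmetric ranges, then $K$ is a \emph{cross-polytope}: $K=\conv\{\pm y_1,\dots,\pm y_n\}$ with linearly independent $y_i$. In the coordinates $x_i=y_i\cdot x$ on $V$, we then have $h(x)=\max_i|x_i|$.

\begin{theorem}\label{thm:values}
\begin{enumerate}[label=(\roman*)]
\item If $-K\subset\alpha K$ for some $\alpha\geq1$, then $\lambda^*\geq1/(1+\alpha)$. In particular, $\lambda^*\geq1/2$ if $K=-K$.
\item If $K$ is a cross-polytope of dimension $n\geq2$, then $\lambda^*$ is the positive root of $\lambda+\lambda^2+\dots+\lambda^{n-1}=1$. These roots decrease to $1/2$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $h(-z)\leq\alpha h(z)$, so the jumps are two-sided. For $p\in\cP(x)$,
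$$h(p)\leq h(x)+\alpha h(x-p)\leq(1+\alpha)h(x).$$
Take $D=\{z\in V:h(z)\leq1\}$.

(ii) Let $\lambda\leq1$ be the root. Write $x^*_1\geq\dots\geq x^*_n$ for the ordered moduli of the coordinates of $x$, and consider the norm $G_0(x)=\sum_{k=1}^n\lambda^kx^*_k$. The vector
$$\tilde x=(x^*_1+x^*_2,\ \dots,\ x^*_1+x^*_n,\ 0)$$
satisfies $G_0(\tilde x)=x^*_1+\sum_{k\geq2}\lambda^{k-1}x^*_k=G_0(x)/\lambda$.

In Lemma \ref{lem:geo}(c), $y$ is a convex combination of vertices $\pm y_i$ with $\pm u_i=1$. So every $p\in\cP(x)$ is a convex combination of $0$ and of the corresponding vectors $x\mp x_iu$. Such a vector has $i$-th coordinate zero, and its $j$-th coordinate has modulus at most $|x_i|+|x_j|$. Its ordered moduli are therefore dominated by the coordinates of $\tilde x$. Hence $G_0(p)\leq G_0(x)/\lambda$, and $\Lambda(K)\geq\lambda$.

Conversely, given $x$, choose $i$ with $|x_i|=x^*_1$. Put $p_i=0$, and $p_j=x_j\pm x^*_1$ for $j\neq i$, with the sign for which $|p_j|=|x_j|+x^*_1$. Then $h(x-sp)\geq|x_i|=h(x-p)$ for all $s$. So $p\in\cP(x)$, and $G_0(p)=G_0(\tilde x)=G_0(x)/\lambda$. Iterating shows that no bounded neighborhood of $0$ is invariant under $\lambda'\cP$ when $\lambda'>\lambda$. The limit $1/2$ follows from $\sum_{k\geq1}2^{-k}=1$.
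\end{proof}

\subsection{MFG with one population}
By Theorem \ref{thm:ell}, one population is enough to detect whether $\lambda^*<1$. The value of the threshold, however, can depend on the number of populations.

\begin{theorem}\label{thm:one}
Let $n=d\geq3$ and $K=-K$. Every one-population MFG with total weight $\bar\lambda<d/(2d-2)$ has a constant MFE. If $K$ is a cross-polytope and $d/(2d-2)<\lambda<1$, some one-population MFG with $d$ types and common weight $\lambda$ has no bounded MFE.
\end{theorem}

\begin{proof}
By Schaefer's fixed point theorem, it suffices for existence to bound the solutions of $x=sR(x)$ with $s\in[0,1]$. Suppose that there are solutions $x_k$ with $t_k=|x_k|\to\infty$ and $x_k/t_k\to x$. Since $\lambda^*>0$, Lemma \ref{lem:bound} shows that $\pi^*(\zeta,\lambda x_k)a/t_k$ is bounded uniformly over the types. As in the proof of that lemma, for each type its limit points lie in $\cP(\lambda x)$. They therefore lie in the compact convex set $\bar\lambda\conv\cP(x)$, which contains $0$. Dominated convergence, applied to the distance from this set, gives $x\in\bar\lambda\conv\cP(x)$.

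By Lemma \ref{lem:geo}(c), there are $\tau\geq1/\bar\lambda$, a finite probability vector $(w_i)$, and pairs $(y_i,u_i)$ as in that lemma, such that
$$\tau x=x-Jx,\qquad J=\sum_iw_iu_iy_i^\top.$$
The matrix $J$ has trace one and the eigenvalue $1-\tau$, so its other $d-1$ eigenvalues sum to $\tau$. Its nonzero eigenvalues are those of the matrix $(\sqrt{w_iw_j}\,y_i\cdot u_j)_{ij}$. Since $K=-K$, we have $|y_i\cdot u_j|\leq1$, so this matrix has Frobenius norm at most one. By Schur's inequality, the squared moduli of the eigenvalues sum to at most one. The Cauchy--Schwarz inequality now gives
$$(\tau-1)^2+\frac{\tau^2}{d-1}\leq1,$$
that is, $\tau\leq(2d-2)/d$. This contradicts $\bar\lambda<d/(2d-2)$.

For the cross-polytope, use the coordinates above. Choose $\epsilon\in(0,\frac12)$ with $1+\epsilon<\lambda(2d-2)/d$. Take $d$ drivers with $\lambda_{ij}=\lambda/d$, where $a^i$ has $i$-th coordinate $\epsilon$ and all other coordinates $1$. Suppose that $q$ is a nonzero limit profile, and let $q_i\geq0$ be its smallest entry. Every coordinate of $x=\frac\lambda d\sum_jq_ja^j$ is positive and at least $\lambda\frac{d-1}dq_i$. We have
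$$h(x-sa^i)=\max\Big\{\max_j(x-sa^i)_j,\ \max_j(sa^i-x)_j\Big\},$$
and the first term is strictly decreasing in $s$. By Lemma \ref{lem:limit}(ii), the second term is at least the first at $s=q_i$. So there is $j$ with $(q_ia^i-x)_j\geq(x-q_ia^i)_i$. Hence
$$(1+\epsilon)q_i\geq x_i+x_j\geq\lambda\,\frac{2d-2}{d}\,q_i.$$
The first inequality gives $q_i>0$, and then the two together contradict the choice of $\epsilon$. Lemma \ref{lem:crit} and Proposition \ref{prop:red} complete the proof.
\end{proof}

\subsection{Financial implications}
Table \ref{tab} collects the sharp thresholds from Theorems \ref{thm:ell}, \ref{thm:values} and \ref{thm:one}.

\begin{table}[h]
\centering
\begin{tabular}{l c c c c c}
\hline
$d$ & $2$ & $3$ & $4$ & $5$ & $\to\infty$\\
\hline
One population & $1$ & $3/4$ & $2/3$ & $5/8$ & $1/2$\\
Any number of populations & $1$ & $0.618$ & $0.544$ & $0.519$ & $1/2$\\
\hline
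\end{tabular}
\caption{Critical weights for $d$ independent factors, each with a symmetric range of jumps. Decimals are rounded.}
\label{tab}
\end{table}

First, the critical weight does not depend on jump intensities or Brownian volatilities. Adding arbitrarily rare independent jumps $\pm1$ to three Brownian factors lowers it from $1$ to $(\sqrt5-1)/2$. Adding jumps uniformly distributed on the unit sphere, with the same covariance, leaves it at $1$. Second moments therefore cannot tell whether a market sustains a given level of competition.

Second, the choice of peer groups matters. With three independent symmetric jump factors and total weight $0.7$, a constant equilibrium always exists if everyone is compared with the same average. With group-specific benchmarks, there may be no bounded equilibrium.

Third, idiosyncratic and common jumps play different roles. Idiosyncratic risk only pulls the hedging position toward zero, as \eqref{eq:scale} shows, and without common jumps it never destroys existence below weight one. Common jumps can lead an investor to answer a benchmark with a larger exposure, and $\lambda^*$ is the level at which this amplification can begin to sustain itself.

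\end{document}
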